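\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\edges}{\mathcal{E}}
\newcommand{\normal}{\mathcal{N}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cov}{cov}

\title{A short proof of asymptotic normality\\ for weighted infection graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of edge weights from a single outbreak on a strongly connected directed graph. Khim and Loh showed that the maximum likelihood estimator is consistent and asymptotically normal when the weights are log-linear in known covariates. We give a short, self-contained proof under the same hypotheses, with almost sure consistency in place of consistency in probability. The main difficulty is the convergence of an unbalanced, possibly periodic P\'{o}lya urn. We obtain it from a deterministic maximum principle, without a branching process, a differential equation, or a Lyapunov function. The remaining probability comes from the fact that a likelihood ratio has mean one. Beyond elementary facts, we quote only the Perron--Frobenius theorem and the continuity theorem for moment generating functions.
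\end{abstract}

\section{Introduction}
\label{secIntro}

When a disease moves through a network of regions, one would like to know which features of a connection, such as distance or a shared border, make transmission likely. Often only one outbreak is available, and its transmissions are dependent, since each new case is a possible source of later ones. Khim and Loh~\cite{KL} proposed a reinforced model for such data. Their main result \cite[Theorem~7]{KL} states that the maximum likelihood estimator eventually exists, is consistent, and is asymptotically normal.

Their proof, the only one we know of, has three parts. The infection is viewed as a P\'{o}lya urn and embedded in a continuous-time branching process~\cite{AK}, so that a limit theorem of Athreya~\cite{Ath} gives convergence of the transmission probabilities. A multivariate martingale central limit theorem is then applied to the score. Finally, a third-order Taylor expansion transfers the result to the estimator. The last part can be shortened by known convexity arguments~\cite{FK,HP}, but these leave the convergence of the urn untouched.

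Several proofs of urn convergence are available. The embedding method was developed further by Janson~\cite{Jan}. Direct martingale proofs~\cite{Gou,BH} assume that the urn is balanced, which here would require all vertices to have the same total outgoing weight. Stochastic approximation~\cite{LP,BC,GM,Zha} can dispense with balance. It proceeds by analyzing a limiting differential equation or a Lyapunov function, and then controlling the error made by the discrete process. Neri and Pinto~\cite{NP} recently gave a direct supermartingale proof for balanced urns that satisfy an additional contraction condition. Many of these works give rates or allow unbounded replacements, neither of which is needed here.

Our main contribution is to replace this theory by one observation about signs. Let $b_t$ be the row vector of infection counts, let $A$ be the weighted adjacency matrix, and let $f$ be a column vector. The drift of $b_tf$ is positive only when $b_tAf>0$, that is, only when $b_tf<b_t(I_n+A)f$. Hence an upper bound of order $o(t)$ on $b_t(I_n+A)f$ passes to $b_tf$. Iterating this implication and applying the Perron--Frobenius theorem identifies the limit of $b_t/t$. We have not found this argument in the literature. Its closest relative is the proof by Kurtz, Lyons, Pemantle, and Peres~\cite{KLPP} of the convergence of types in a Galton--Watson process, which also combines a law of large numbers with powers of a primitive matrix. There each generation supplies a factor of the matrix. In an urn, which gains one ball at a time, the sign observation supplies it.

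The rest of the proof adapts classical ideas, and we write it out in full. One exponential identity gives both the law of large numbers, as in Azuma~\cite{Azu}, and the normality of the score, as in Le Cam's theory of locally quadratic likelihoods~\cite{LY} (see also Sweeting~\cite{Swe}). We locate the maximizer by concavity, following~\cite{FK,HP}. No martingale limit theorem and no third derivative is used.

Section~\ref{secModel} describes the model and states the maximum principle. Section~\ref{secMLE} states the likelihood identity and the main theorem, and Section~\ref{secDiscuss} comments on the scope of the method. All proofs are in Appendix~\ref{appProofs}. The two textbook results that we quote are stated in Appendix~\ref{appAux}.

\section{Background and problem setup}
\label{secModel}

\subsection{Notation}

The vectors $b_t$, $z_t$, and $\nu$ are rows, and all other vectors are columns. We write $\one$ for the all-ones vector, $\delta_e$ for the standard basis vector indexed by $e$, and $I_n$ for the $n\times n$ identity matrix. The symbol $\|\cdot\|$ denotes the Euclidean norm or the associated operator norm. For a probability vector $p$, let
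\[
\Gamma(p)=\diag(p)-pp^T .
\]
Then $y^T\Gamma(p)y$ is the variance of $y(e)$ when $e$ is drawn from $p$, so $0\le y^T\Gamma(p)y\le\|y\|^2$.

\subsection{Stochastic spreading model}

We use the model of~\cite{KL}. Throughout, $\mathcal{G}$ is a strongly connected directed graph on $\{1,\dots,n\}$, possibly with self-loops, whose edge set $\edges$ has $m\ge1$ elements. Each edge $e$ carries a covariate vector $x_e\in\R^d$, and $X\in\R^{m\times d}$ has rows $x_e^T$.

The first infected vertex $v_1$ is uniform. At each time $t\ge2$, an edge $e_t=(u_t,v_t)$ transmits an infection to $v_t$, whether or not $v_t$ was infected before. Let $b_t(u)=|\{s<t:v_s=u\}|$, so that $b_t\one=t-1$. Under the parameter $\beta\in\R^d$, the conditional law of $e_t$ given the past is
\begin{equation}
\label{eqnModel}
\prob_{\beta,t}(u,v)=\frac{b_t(u)\exp(x_{u,v}^T\beta)}{\sum_{(u',v')\in\edges}b_t(u')\exp(x_{u',v'}^T\beta)},
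\qquad (u,v)\in\edges .
\end{equation}
The denominator is positive because every vertex has an outgoing edge. All probabilities and expectations below refer to the true parameter $\beta_0$, and we write $p_t=\prob_{\beta_0,t}\in\R^m$.

\subsection{Generalized P\'{o}lya urns}

We regard $b_t$ as an urn whose colors are the vertices. Let $A$ be the $n\times n$ matrix with $A(u,v)=\exp(x_{u,v}^T\beta_0)$ for $(u,v)\in\edges$ and zeros elsewhere. Then
\begin{equation}
\label{eqnUrn}
p_t(u,v)=\gamma_t\,b_t(u)A(u,v),\qquad\text{where }\gamma_t=\frac{1}{b_tA\one}.
\end{equation}
Strong connectivity means that $A$ is irreducible. Its \emph{Perron vector} is the strictly positive probability vector $\nu$ with $\nu A=\lambda\nu$, where $\lambda>0$ is the spectral radius (Lemma~\ref{lemPF}).

The conditional mean of $b_{t+1}-b_t$ is $\gamma_tb_tA$. The following deterministic lemma says that a sequence which stays close to its accumulated drift must align with $\nu$. The sizes of the steps $\gamma_t$ play no role.

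\begin{lemma}[Maximum principle]
\label{lemMax}
Let $A$ be a nonnegative irreducible matrix with Perron vector $\nu$. Let $b_2,b_3,\dots$ be nonnegative row vectors with $b_t\one/t\to1$, and let $\gamma_2,\gamma_3,\dots$ be any positive numbers. Put
\[
z_k=\sum_{t=2}^k\gamma_t\,b_tA .
\]
If $b_k-z_k=o(k)$, then $b_k/k\to\nu$.
\end{lemma}

We prove this in Appendix~\ref{appMax}.

\section{Maximum likelihood estimation}
\label{secMLE}

\subsection{Log-likelihood expression}

The log-likelihood of the observations $(v_1,e_2,\dots,e_k)$ is
\[
\ell_k(\beta)=-\log n+\sum_{t=2}^k\log\prob_{\beta,t}(e_t).
\]
Let $\hat\beta_k$ be its maximizer over $\R^d$ when there is exactly one, and let $\hat\beta_k=0$ otherwise. We split $\ell_k$ into a linear part and a concave part. For $\theta\in\R^m$ and a probability vector $p$ on $\edges$, define
\[
\psi(p,\theta)=\log\Big(\sum_{e\in\edges}p(e)\exp\theta(e)\Big)-\theta^Tp,
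\qquad
\Psi_k(\theta)=\sum_{t=2}^k\psi(p_t,\theta),
\qquad
M_k=\sum_{t=2}^k(\delta_{e_t}-p_t).
\]
Thus $M_k$ is the vector of centered edge counts.

\begin{lemma}
\label{lemLR}
The function $\Psi_k$ is convex, and $0\le\Psi_k(\theta)\le k\|\theta\|^2/2$. For all $h\in\R^d$ and $\theta\in\R^m$,
\begin{gather}
\ell_k(\beta_0+h)-\ell_k(\beta_0)=(Xh)^TM_k-\Psi_k(Xh),\label{eqnLR}\\
\E\exp\big(\theta^TM_k-\Psi_k(\theta)\big)=1.\label{eqnMeanOne}
\end{gather}
\end{lemma}

The calculation is in Appendix~\ref{appLR}.

\subsection{Asymptotic theory}

The two lemmas yield the limit of the urn, as we show in Appendix~\ref{appUrn}.

\begin{proposition}
\label{propUrn}
Almost surely, $M_k/k\to0$, $b_k/k\to\nu$, and $p_k\to\pi$, where $\pi(u,v)=\nu(u)A(u,v)/\lambda$ is strictly positive on $\edges$.
\end{proposition}

In particular, for each $\beta$ the law $\prob_{\beta,t}$ converges almost surely to the law $\prob_{\beta,\infty}$ obtained by putting $\nu$ in place of $b_t$ in~\eqref{eqnModel}. Let $e_\infty$ be an edge drawn from $\pi=\prob_{\beta_0,\infty}$, and let $Z_\infty=x_{e_\infty}$. The gradient of $\beta\mapsto\log\prob_{\beta,\infty}(e_\infty)$ at $\beta_0$ is $Z_\infty-\E Z_\infty$. The limiting Fisher information, which is the second moment matrix of this gradient, is therefore
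\begin{equation}
\label{eqnInfo}
I_\infty(\beta_0)=\cov(Z_\infty)=X^T\Gamma(\pi)X .
\end{equation}

\begin{theorem}[{cf.\ \cite[Theorem~7]{KL}}]
\label{thmMain}
Let $\mathcal{G}$ be strongly connected and let $\beta_0\in\R^d$. Assume that $\rank(X)=d$ and that $\one$ is not in the column space of $X$. Then $I_\infty(\beta_0)$ is positive definite. Almost surely, $\ell_k$ has a unique maximizer for all sufficiently large $k$, and $\hat\beta_k\to\beta_0$. Moreover,
\[
\sqrt{k}\,(\hat\beta_k-\beta_0)\longrightarrow\normal_d\big(0,I_\infty(\beta_0)^{-1}\big)
\quad\text{in distribution.}
\]
\end{theorem}

Appendix~\ref{appMain} gives the proof.

\begin{remark}
The statement in~\cite{KL} prints the normalization as $k^{-1/2}$. This is a misprint, and the proof there uses $\sqrt{k}$. That proof also evaluates $I_\infty(\beta_0)$ as $\cov(Z_\infty)$, in agreement with~\eqref{eqnInfo}. In other words, the limiting counts $\nu$ are held fixed when differentiating in $\beta$.
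\end{remark}

\section{Discussion}
\label{secDiscuss}

Two features of the model could be expected to complicate a direct proof. The urn is unbalanced, so the steps $\gamma_t$ are random, but Lemma~\ref{lemMax} uses only their sign. The graph may be periodic, as the directed cycles simulated in~\cite{KL} are, but the argument produces powers of $I_n+A$, which is always primitive.

Like the original theorem, our result gives no rate of convergence to the normal law. The number of iterations in the proof of Lemma~\ref{lemMax} depends on the accuracy required, and we have not tracked the errors through them. Such estimates would be needed to address the finite-sample coverage of confidence intervals, a question raised in~\cite{KL}.

\appendix

\section{Proofs}
\label{appProofs}

\subsection{Proof of Lemma~\ref{lemMax}}
\label{appMax}

Call a vector $f\in\R^n$ \emph{small} if $\limsup_{t}b_tf/t\le0$. We claim that
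\begin{equation}
\label{eqnClaim}
\text{if $(I_n+A)f$ is small, then $f$ is small.}
\end{equation}
Put $z_1=0$ and $a_t=z_tf+b_tAf$. If $b_tAf\le0$, then $z_tf\le z_{t-1}f$. Otherwise $z_tf\le a_t$. By induction,
\[
z_kf\le\max\{0,a_2,\dots,a_k\}.
\]
Now $a_t=b_t(I_n+A)f+o(t)$. So if $(I_n+A)f$ is small, then for each $\epsilon>0$ there is $C\ge0$ with $a_t\le C+\epsilon t$ for all $t$. Hence $b_kf=z_kf+o(k)\le\epsilon k+o(k)$, which proves~\eqref{eqnClaim}.

Suppose that $\nu f<0$. By Lemma~\ref{lemPF}, $(1+\lambda)^{-j}(I_n+A)^jf\to(\nu f)\,r$ with $r$ strictly positive, so $(I_n+A)^jf$ has only negative entries for some $j$. This vector is small because $b_t$ is nonnegative. Applying~\eqref{eqnClaim} $j$ times shows that $f$ is small.

Given $g\in\R^n$ and $\epsilon>0$, take $f=g-(\nu g+\epsilon)\one$. Then $\nu f=-\epsilon$, so $\limsup_t b_tg/t\le\nu g+\epsilon$. The same holds for $-g$, and therefore $b_tg/t\to\nu g$. \qed

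\subsection{Proof of Lemma~\ref{lemLR}}
\label{appLR}

Let $p^\theta$ be the probability vector proportional to $p(e)\exp\theta(e)$. Differentiating in $\theta$ gives
\begin{equation}
\label{eqnHess}
\nabla\psi(p,\theta)=p^\theta-p,\qquad\nabla^2\psi(p,\theta)=\Gamma(p^\theta).
\end{equation}
Thus $\Psi_k$ and its gradient vanish at $0$, and its Hessian has all eigenvalues in $[0,k]$. This gives convexity, and Taylor's formula gives the two bounds. Next,
\[
\exp\big(\theta^TM_k-\Psi_k(\theta)\big)=\prod_{t=2}^k\frac{\exp\theta(e_t)}{\sum_{e}p_t(e)\exp\theta(e)} .
\]
Each factor has conditional mean one given the past, which proves~\eqref{eqnMeanOne}. When $\theta=Xh$, the factor with index $t$ equals $\prob_{\beta_0+h,t}(e_t)/\prob_{\beta_0,t}(e_t)$ by~\eqref{eqnModel}, which proves~\eqref{eqnLR}. \qed

\subsection{Proof of Proposition~\ref{propUrn}}
\label{appUrn}

Identity~\eqref{eqnMeanOne} at $\theta/\sqrt{k}$ and the upper bound on $\Psi_k$ give
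\begin{equation}
\label{eqnMGF}
\E\exp\big(\theta^TM_k/\sqrt{k}\big)\le\exp\big(\|\theta\|^2/2\big).
\end{equation}
Taking $\theta=\pm\delta_e$ and using Markov's inequality, we get $\prob(|M_k(e)|\ge\epsilon k)\le2\exp(1/2-\epsilon\sqrt{k})$. This is summable in $k$ for each $\epsilon>0$, so $M_k/k\to0$ almost surely by the Borel--Cantelli lemma.

Define $z_k$ as in Lemma~\ref{lemMax}, with the steps $\gamma_t$ of~\eqref{eqnUrn}. Summing over the edges that enter a vertex $v$,
\[
\sum_{u:\,(u,v)\in\edges}M_k(u,v)=|\{2\le t\le k:v_t=v\}|-z_k(v).
\]
The count on the right differs from $b_k(v)$ by at most one. Hence $b_k-z_k=o(k)$ almost surely, and Lemma~\ref{lemMax} gives $b_k/k\to\nu$. Since $\nu A\one=\lambda$, equation~\eqref{eqnUrn} now gives $p_k\to\pi$. \qed

\subsection{Proof of Theorem~\ref{thmMain}}
\label{appMain}

Write $I_\infty=I_\infty(\beta_0)$. Pathwise statements below refer to the event of probability one given by Proposition~\ref{propUrn}.

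\paragraph{Curvature.}
If $h^TI_\infty h=0$, then $x_e^Th$ has variance zero under $\pi$. Since $\pi$ is strictly positive, $Xh$ is a multiple of $\one$. The hypotheses on $X$ force $Xh=0$ and then $h=0$. So $I_\infty$ is positive definite.

By~\eqref{eqnHess}, $\nabla^2\Psi_k(\theta)=\sum_{t=2}^k\Gamma(p_t^\theta)$. The map $(p,\theta)\mapsto\Gamma(p^\theta)$ is continuous, and $p_t\to\pi$. Given $\epsilon>0$, there are therefore $t_0$ and $\eta>0$ such that $\|\Gamma(p_t^\theta)-\Gamma(\pi)\|\le\epsilon$ whenever $t\ge t_0$ and $\|\theta\|\le\eta$. The earlier summands have norm at most one. Hence
\begin{equation}
\label{eqnCurv}
k^{-1}\nabla^2\Psi_k(\theta)\longrightarrow\Gamma(\pi)
\qquad\text{as $k\to\infty$ and $\theta\to0$ jointly.}
\end{equation}

\paragraph{Normality of the score.}
Fix $\theta\in\R^m$, and put $Y_k=\exp(\theta^TM_k/\sqrt{k})$ and $R_k=\Psi_k(\theta/\sqrt{k})\ge0$. By Taylor's formula and~\eqref{eqnCurv}, $R_k$ converges almost surely to the constant $R=\theta^T\Gamma(\pi)\theta/2$. We have $\E[Y_k\exp(-R_k)]=1$ by~\eqref{eqnMeanOne}, and $\E Y_k^2\le\exp(2\|\theta\|^2)$ by~\eqref{eqnMGF}. The Cauchy--Schwarz inequality and bounded convergence give
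\begin{align*}
\big|\exp(-R)\,\E Y_k-1\big|^2
&=\big|\E\big[Y_k\big(\exp(-R)-\exp(-R_k)\big)\big]\big|^2\\
&\le\exp(2\|\theta\|^2)\;\E\big[\big(\exp(-R)-\exp(-R_k)\big)^2\big]\longrightarrow0 .
\end{align*}
So $\E Y_k\to\exp(R)$ for every $\theta$. Taking $\theta=Xh$ for $h\in\R^d$ and applying Lemma~\ref{lemMGF}, we obtain
\begin{equation}
\label{eqnScore}
X^TM_k/\sqrt{k}\longrightarrow\normal_d(0,I_\infty)\quad\text{in distribution.}
\end{equation}

\paragraph{Existence and consistency.}
By~\eqref{eqnLR}, maximizing $\ell_k(\beta_0+h)$ is the same as minimizing the convex function
\[
F_k(h)=k^{-1}\big(\Psi_k(Xh)-h^TX^TM_k\big).
\]
It satisfies $F_k(0)=0$ and $\nabla F_k(0)=-X^TM_k/k\to0$. By~\eqref{eqnCurv}, $\nabla^2F_k(h)\to I_\infty$ as $k\to\infty$ and $h\to0$ jointly. So there are $c,\rho_0>0$ such that, for all large $k$, the eigenvalues of $\nabla^2F_k$ are at least $c$ on the ball $\|h\|\le\rho_0$. Fix $0<\rho\le\rho_0$. For all large $k$, Taylor's formula gives
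\[
F_k(h)\ge c\rho^2/2-\rho\,\|\nabla F_k(0)\|>0=F_k(0)\qquad\text{whenever }\|h\|=\rho .
\]
The minimum of $F_k$ over $\|h\|\le\rho$ is then attained at an interior point $h_k$. It is a global minimizer because $F_k$ is convex, and it is the only one because $F_k$ is strictly convex near $h_k$. Thus $\ell_k$ has the unique maximizer $\hat\beta_k=\beta_0+h_k$. Since $\rho$ was arbitrary, $h_k\to0$.

\paragraph{Normality of the estimator.}
For large $k$, the equation $\nabla F_k(h_k)=0$ reads
\[
H_kh_k=X^TM_k/k,\qquad\text{where }H_k=\int_0^1\nabla^2F_k\big(s(\hat\beta_k-\beta_0)\big)\,ds .
\]
By consistency and~\eqref{eqnCurv}, $H_k\to I_\infty$ almost surely. Hence, with probability tending to one, $H_k$ is invertible and
\[
\sqrt{k}\,(\hat\beta_k-\beta_0)=H_k^{-1}X^TM_k/\sqrt{k}.
\]
By~\eqref{eqnScore} and Slutsky's lemma, this converges in distribution to $\normal_d(0,I_\infty^{-1})$. \qed

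\section{Auxiliary results}
\label{appAux}

The first result is the Perron--Frobenius theorem, with its limit formula applied to the primitive matrix $I_n+A$.

\begin{lemma}[{\cite[Sections~8.4 and~8.5]{HJ}}]
\label{lemPF}
Let $A$ be a nonnegative $n\times n$ matrix that is irreducible, meaning that for all $u,v$ there is $j\ge1$ with $A^j(u,v)>0$. Its spectral radius $\lambda$ is positive, and there is a unique probability row vector $\nu$ with $\nu A=\lambda\nu$. This vector is strictly positive, and there is a strictly positive column vector $r$ such that
\[
(1+\lambda)^{-j}(I_n+A)^j\longrightarrow r\nu\qquad\text{as }j\to\infty .
\]
\end{lemma}

The second is the continuity theorem of Curtiss~\cite{Cur}, combined with the Cram\'{e}r--Wold device.

\begin{lemma}
\label{lemMGF}
Let $V_k$ be random vectors in $\R^d$, and let $\Sigma$ be positive semidefinite. If $\E\exp(h^TV_k)\to\exp(h^T\Sigma h/2)$ for every $h\in\R^d$, then $V_k\to\normal_d(0,\Sigma)$ in distribution.
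\end{lemma}

\end{document}
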